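# Unions of two subsets of ℓ₁ can be far from negative type

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct $n$-point metric spaces made of two pieces, one isometric to a subset of $\ell_1$ and the other within distortion $1+\varepsilon$ of such a subset, on which every dominated semimetric of negative type loses a factor $c\varepsilon\sqrt{\log n}/(\log\log n)^{3/2}$ in average distance. For fixed $\varepsilon\in(0,1]$, this is optimal up to the power of $\log\log n$. When both pieces must be isometric to subsets of $\ell_1$, we obtain the weaker bound $c(\log n)^{1/8}/\log\log n$, for worst-pair distortion.

## 1 Introduction

A semimetric $\rho$ on a finite set has *negative type* if $\rho(x,y)=|F(x)-F(y)|^2$ for some map $F$ into a real Hilbert space. The triangle inequalities are part of this definition. The Goemans–Linial relaxation of sparsest cut optimizes over these semimetrics, which include all $\ell_p$ distances with $1\le p\le2$ [14]. For a finite metric space $(X,d)$, let $c_{\rm neg}(X)$ be the least $D$ such that some negative-type $\rho$ satisfies $d/D\le\rho\le d$.

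OpenAI's nearly optimal integrality gap for uniform sparsest cut [10] is produced by gluing. Its pieces, called charts, are sets of lattice points in $\ell_1^N$ obtained by rounding linear images of one $m$-dimensional cube. Once labels of the same parameter are joined, contractions into $\ell_1$ lose a factor of almost $\sqrt m$ in average distance. A suitable negative-type semimetric loses only $O((\log m)^2)$.

One might suspect a general principle behind this. Must a union of two subsets of $\ell_1$ be close to negative type? We show that it need not be.

**Theorem 1.1.** *There are absolute constants $C,n_0$ with the following property. For $1\le p<2$, $0<\varepsilon\le1$ and $n\ge n_0$, there is an $n$-point metric space $X=A\cup B$ such that $A$ is isometric to a subset of $\ell_p$, $B$ embeds into $\ell_p$ with distortion at most $1+\varepsilon$, and every negative-type semimetric $\rho\le d$ satisfies*
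$$\sum_{x,y\in X}\rho(x,y)\le\frac C\varepsilon\,\frac{(\log\log n)^{1/p+1/2}}{(\log n)^{1/p-1/2}}\sum_{x,y\in X}d(x,y).\tag{1.1}$$

This bound vanishes with $\varepsilon$. A different construction handles isometric pieces.

**Theorem 1.2.** *There is an absolute $c>0$ such that, for all large $n$, some metric space $X$ with at most $n$ points is the union of two pieces, each isometric to a subset of $\ell_1$, and*
$$c_{\rm neg}(X)\ge c\,\frac{(\log n)^{1/8}}{\log\log n}.$$

We do not know the correct exponent in Theorem 1.2. In Theorem 1.1, the exponent is optimal for $p=1$.

**Corollary 1.3.** *Let $U(n)$ be the supremum of $c_{\rm neg}$ over $n$-point unions of two spaces of $\ell_1$ distortion at most $2$. Let $S(n)$ be its supremum over $n$-point spaces for which $\sqrt d$ has Euclidean distortion at most $20$. For large $n$,*
$$c\,\frac{\sqrt{\log n}}{(\log\log n)^{3/2}}\le U(n)\le S(n)\le C\sqrt{\log n}.$$

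### 1.1 History and the snowflake obstacle

Makarychev and Makarychev [9] proved that a union of two spaces with Euclidean distortions $D_A,D_B$ has Euclidean distortion at most
$$7D_AD_B+2(D_A+D_B),\tag{1.2}$$
and asked about the analogue in $\ell_p$. See [2] for recent work on Euclidean unions. Ostrovskii and Randrianantoanina [11] showed that twisted unions, which had been proposed as counterexamples in $L_1$, embed under mild assumptions. They also gave constant lower bounds for isometric pieces.

Our lower bounds apply to all the targets $L_p$, $1\le p\le2$. A lower bound for those targets would not answer our question, as the charts of [10] show.

The Euclidean union theorem is itself the main obstacle. Applied to the snowflake metric $\sqrt d$, it shows that $\sqrt d$ has bounded Euclidean distortion for every space considered here. Negative type is usually excluded by ruling out such an embedding, as was recently done for the planar lamplighter [1]. We must instead use the exact triangle inequalities for $\rho$. Lee and Moharrami [7] first separated the two conditions, with a lower bound whose exponent of $\log n$ is at most $1/3$. Corollary 1.3 identifies the exponent as $1/2$.

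Several ingredients come from earlier work. Charts and derivative profiles are taken from [10], where they serve to construct a metric. Euclidean sections of $\ell_1^N$ were used as obstructions to extension in [6, 8]. Lemma 3.1 is standard; see [5]. The polynomial approximation argument in Lemmas 3.3 and 4.2 follows an idea of Razborov [13], and the bilinear form in Lemma 4.2 is that of the gap-Hamming problem [3]. As in [10], we pass from gradients to averages by the Maurey–Pisier rotation [12].

### 1.2 Proof strategy

**Two bounds on every edge.** The Hilbert vector of a grid edge has small inner products with all other difference vectors. After normalizing these inner products to be at most one, its norm is polynomial in $m$. We insert the inner products into analytic families of averages. The first bound applies at real parameters, where the averages are against probability measures. The second applies at complex parameters. The derivative of such a family is therefore $O(\log m)$.

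**Two charts that act like exponentially many.** Section 4 glues two grids along a Euclidean section, bending each parameter coordinate by a fine zigzag in the second grid. The slopes of the zigzags run through all $2^m$ sign patterns. Comparing the two grids expresses the averaged gradient as the degree-one part of a function of these signs. Boundedness alone would control the resulting correlation by $\sqrt m$, and the analytic estimate improves this to $\log m$. Section 5 deduces Theorem 1.1.

**Linear charts with few directions.** Section 6 uses two linear charts on a torus, each with about $m^{5/4}$ directions. This is enough for their distances to agree up to a small additive error, so both can be included isometrically. The analytic estimate forces Fourier mass onto frequencies that are nearly sparse combinations of the directions of each chart. No nonzero frequency has this property for both. The argument gives nothing beyond $m^{3/2}$ directions, in agreement with [10], which uses $m^6$.

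**Conventions.** The letters $c,C$ stand for positive absolute constants, and $m$ is always sufficiently large. We write $|\cdot|$ for Euclidean and Hilbert norms, $\mathbb T=\mathbb R/\mathbb Z$, and $|t|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$. Scalar functions act on vectors coordinatewise. All Hilbert spaces may be taken finite-dimensional.

## 2 Families of sign vectors

The first family below is used for Theorem 1.1 and the second for Theorem 1.2.

**Lemma 2.1.** *The following hold for all large $m$.*

1. *For $N=1000m$, there is $J\in\{\pm1\}^{N\times m}$ such that every $x\in\mathbb R^m$ satisfies*
$$\frac{|x|}{32}\le\frac1N\sum_i|(Jx)_i|\le\Big(\frac1N\sum_i(Jx)_i^2\Big)^{1/2}\le8|x|.\tag{2.1}$$

2. *Set*
$$N=\lceil m^{5/4}\rceil,\quad q=m^2,\quad\kappa=4\sqrt{\frac{\log m}m},\quad\Lambda=\frac{128N}m,\quad r=2\sqrt{\frac{m\log m}N},$$
*and let $I=I_1\sqcup I_2$ with $|I_1|=|I_2|=N$. There are $g_l\in\{\pm1\}^m$, $l\in I$, such that the unit vectors $u_l=g_l/\sqrt m$ satisfy*
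$$|\langle u_k,u_l\rangle|\le\kappa\quad(k\ne l),\qquad\sum_{l\in I}\langle u_l,\eta\rangle^2\le\Lambda|\eta|^2\quad(\eta\in\mathbb R^m).\tag{2.2}$$
*Moreover, the functions $D_s(x)=N^{-1}\sum_{l\in I_s}|\langle g_l,x\rangle|_{\mathbb T}$ satisfy*
$$|D_1(x)-D_2(x)|\le r\qquad\big(x\in(q^{-1}\mathbb Z/\mathbb Z)^m\big).\tag{2.3}$$

Random signs have these properties. The standard verification is in Appendix A.

## 3 Profiles of grid edges

We first record the consequence of the triangle inequalities on which both proofs rest.

**Lemma 3.1 (Edge profiles).** *If $\rho(x,y)=|F(x)-F(y)|^2$ is a semimetric, then for all $v,v',y,y'$,*
$$|\langle F(v)-F(v'),F(y)-F(y')\rangle|\le\rho(v,v').$$

*Proof.* Twice the inner product equals $[\rho(v,y')-\rho(v',y')]+[\rho(v',y)-\rho(v,y)]$. Each bracket has absolute value at most $\rho(v,v')$. ∎

To differentiate a map on a grid, we interpolate it on the standard triangulation of $\mathbb R^N$. A simplex is specified by $v\in\mathbb Z^N$ and an ordering $i_1,\dots,i_N$ of the coordinates. It consists of the points $v+t$ with $1\ge t_{i_1}\ge\dots\ge t_{i_N}\ge0$, and its vertices are $v_k=v+e_{i_1}+\dots+e_{i_k}$. On this simplex put
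$$\widetilde F(v+t)=F(v_0)+\sum_{k=1}^Nt_{i_k}\big(F(v_k)-F(v_{k-1})\big).\tag{3.1}$$
The map $\widetilde F$ is continuous. Its value at $y$ is a convex combination of values of $F$ at vertices within $\ell_\infty$ distance one of $y$.

**Lemma 3.2 (Chain rule).** *Let $h$ be a continuous piecewise affine map from a box in $\mathbb R^m$ to $\mathbb R^N$. Then $f=\widetilde F\circ h$ is Lipschitz, and almost everywhere*
$$\partial_jf(x)=\sum_i\partial_jh_i(x)\,\Delta_i(x).$$
*Here $\Delta_i$ is piecewise constant and independent of $j$. It has the form $F(v+e_i)-F(v)$ for an edge of a simplex containing $h(x)$.*

*Proof.* Divide the box into finitely many polytopes, on each of which $h$ is affine with values in one simplex. Then differentiate (3.1). ∎

**Lemma 3.3 (A logarithmic derivative bound).** *Let $\Phi$ be analytic on the open unit disc, with $|\Phi|\le R$ there and $|\Phi|\le1$ on $(-1,1)$, where $R\ge2$. Then $|\Phi'(0)|\le C\log R$.*

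*Proof.* Let $P$ be the Taylor polynomial of degree $k=\lceil\log_2R\rceil$. All Taylor coefficients have modulus at most $R$. Hence $|P|\le1+R2^{-k}\le2$ on $[-1/2,1/2]$. Bernstein's inequality, $|P'(0)|\le(k/a)\max_{[-a,a]}|P|$, gives $|\Phi'(0)|=|P'(0)|\le4k$. ∎

## 4 Two grids glued by a zigzag

Take $N$ and $J$ from Lemma 2.1(1). Fix $1\le p<2$ and an integer $2\le K\le m$. In Sections 4 and 5, write
$$\|y\|=\Big(\frac1N\sum_i|y_i|^p\Big)^{1/p}.$$
Thus $\|y\|\le\|y\|_\infty$ and $|x|/32\le\|Jx\|\le8|x|$.

Set $T=m^{10}$ and $L=m^{12}$. Let $\zeta(t)=\operatorname{dist}(t,2T\mathbb Z)$, and define
$$h_1(x)=J(Kx),\qquad h_2(x)=J(Kx+\zeta(x))\qquad(x\in[0,2L]^m).$$
We use the finite sets
$$Z=\{0,\dots,2L\}^m,\qquad Z_0=\{0,\dots,L-1\}^m,\qquad\Gamma=\{-4mKL,\dots,4mKL\}^N.$$
Both maps send $Z$ into $\Gamma$. Since $\|h_s\|_\infty\le3mKL$, the grid $\Gamma$ contains the vertices of every simplex meeting either image.

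**Proposition 4.1.** *Let $\rho_1,\rho_2$ be negative-type semimetrics on $\Gamma$ with $\rho_s(v,v')\le\|v-v'\|$. Suppose that*
$$\rho_1(h_1(x),h_1(y))=\rho_2(h_2(x),h_2(y))\qquad(x,y\in Z).$$
*Then, for independent uniform $x,y\in Z_0$,*
$$\mathbb E\,\rho_1(h_1(x),h_1(y))\le CK^2L\,m^{1-1/p}\log m.\tag{4.1}$$

For comparison, $|x-y|\ge m^{-1/2}\sum_j|x_j-y_j|$ gives
$$\mathbb E\,\|h_1(x)-h_1(y)\|\ge cKL\sqrt m.\tag{4.2}$$
The gain in (4.1) comes from the following estimate.

**Lemma 4.2 (Correlation bound).** *Let $a:\{\pm1\}^m\to H$ and $b:\mathbb R^m\to H$ be measurable Hilbert-valued maps. Suppose that $|\langle a(\sigma),b(y)\rangle|\le1$ everywhere and $\sup|a|\cdot\sup|b|\le R$, where $R\ge2$. Let $\sigma$ be uniform and let $G$ be an independent standard Gaussian vector. For all $\lambda\in[-1,1]^m$,*
$$\Big|\mathbb E\sum_j\lambda_j\sigma_jG_j\,\langle a(\sigma),b(G)\rangle\Big|\le C\log R.$$

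*Proof.* Let $a_\alpha$ and $b_\alpha$ be the coefficients of $a\circ\operatorname{sgn}$ and $b$ in the orthonormal Hermite basis. Define
$$\Phi(z)=\sum_\alpha z^{|\alpha|}\lambda^\alpha\langle a_\alpha,b_\alpha\rangle.$$
Cauchy–Schwarz and Parseval give $|\Phi|\le R$ on the disc. For real $z$, we have $\Phi(z)=\mathbb E\langle a(\operatorname{sgn}G'),b(G)\rangle$, where the pairs $(G_j',G_j)$ are independent Gaussian pairs with correlations $z\lambda_j$. Thus $|\Phi(z)|\le1$. Finally,
$$\Phi'(0)=\sqrt{2/\pi}\sum_j\lambda_j\big\langle\mathbb E\,\sigma_ja(\sigma),\mathbb E\,G_jb(G)\big\rangle.$$
Apply Lemma 3.3. ∎

*Proof of Proposition 4.1.* Realize $\rho_s$ by $F_s:\Gamma\to H$, with a common Euclidean space $H$. Finite configurations with equal distances differ by a rigid motion. We may therefore assume that $F_1\circ h_1=F_2\circ h_2=:F$ on $Z$, and that $F(0)=0$. For $y\in Z_0$,
$$|F(y)|^2\le KmL\le m^{14}.\tag{4.3}$$

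Put $f_s=\widetilde F_s\circ h_s$ and $e=f_1-f_2$. The vertices used to interpolate $f_s(x)$ lie within distance $(K+1)m+1\le4m^2$ of $h_s(\lfloor x\rfloor)$. Thus $|f_s(x)-F(\lfloor x\rfloor)|\le2m$, and $|e|\le4m$.

**Comparing the derivatives.** Let $s_j(x)=\zeta'(x_j)\in\{\pm1\}$. By Lemma 3.2, almost everywhere,
$$\partial_jf_1=K\sum_iJ_{ij}\Delta_{1,i},\qquad\partial_jf_2=(K+s_j)\sum_iJ_{ij}\Delta_{2,i}.$$
Set $a_i=K^2\Delta_{1,i}-(K^2-1)\Delta_{2,i}$. Then $K\partial_jf_1-(K-s_j)\partial_jf_2=\sum_iJ_{ij}a_i$. Substituting $f_2=f_1-e$ and multiplying by $s_j$ gives
$$\partial_jf_1=\sum_is_jJ_{ij}a_i+(1-Ks_j)\,\partial_je.\tag{4.4}$$
A grid edge has length $N^{-1/p}$. Applying Lemma 3.1 separately in the two grids, we get
$$|a_i|\le2K^2,\qquad|\langle a_i,F(y)\rangle|\le2K^2N^{-1/p}\quad(y\in Z).\tag{4.5}$$

**Averaging over a period.** For $x\in(0,L)^m$, let $\bar f(x)=\mathbb Ef_1(x+u)$, where $u$ is uniform on $[0,2T]^m$. This function is $C^1$, with derivatives obtained by averaging those of $f_1$. Every vertex involved lies within distance $Km(2T+1)+1\le4L$ of $h_1(\lfloor x\rfloor)$. Hence
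$$|\bar f(x)-F(\lfloor x\rfloor)|\le2\sqrt L.\tag{4.6}$$

For fixed $x$ and $i$, the vector $(s_j(x+u)J_{ij})_{j\le m}$ is uniform on $\{\pm1\}^m$. Define
$$c_x(\sigma)=\sum_i\mathbb E\big[a_i(x+u)\ \big|\ s_j(x+u)J_{ij}=\sigma_j\text{ for all }j\big].$$
With $P=2K^2N^{1-1/p}$, equation (4.5) gives
$$|c_x(\sigma)|\le PN,\qquad|\langle c_x(\sigma),F(y)\rangle|\le P\quad(y\in Z).\tag{4.7}$$
Averaging (4.4) yields
$$\partial_j\bar f(x)=\mathbb E_\sigma[\sigma_jc_x(\sigma)]+\tau_j(x),\qquad|\tau_j(x)|\le24m^{-8}.\tag{4.8}$$
To check the error bound, integrate the last term of (4.4) first in $u_j$. The interval $[0,2T]$ splits into at most three intervals on which $s_j$ is constant. Each contributes at most $2(K+1)\sup|e|$. Division by $2T$ gives $12(K+1)m/T\le24m^{-8}$.

**From the gradient to the variance.** Let $\Psi$ be $L$ times the standard Gaussian distribution function, so that $0<\Psi'\le L$. For a standard Gaussian vector $G$, put
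$$a(G)=\bar f(\Psi(G)),\qquad b(G)=F(\lfloor\Psi(G)\rfloor).$$
The left side of (4.1) is $2V$, where $V=\mathbb E|b-\mathbb Eb|^2$. If $G'$ is an independent copy of $G$, then (4.6) gives
$$V\le\mathbb E\langle a(G)-a(G'),b(G)\rangle+2\sqrt{LV}.\tag{4.9}$$

Write $G_t=G\cos t+G'\sin t$ and $Y_t=-G\sin t+G'\cos t$. These are independent standard Gaussian vectors, and $G=G_t\cos t-Y_t\sin t$. The expectation in (4.9) equals
$$-\int_0^{\pi/2}\mathbb E\sum_j\Psi'(G_{t,j})\,Y_{t,j}\,\big\langle\partial_j\bar f(\Psi(G_t)),\,b(G_t\cos t-Y_t\sin t)\big\rangle\,dt.$$
Condition on $G_t$, put $x=\Psi(G_t)$, and insert (4.8). For the main term, apply Lemma 4.2 to $c_x/P$ and the map $y\mapsto b(G_t\cos t-y\sin t)$, with $\lambda_j=\Psi'(G_{t,j})/L$. By (4.3) and (4.7), we may take $R=Nm^7$. The main term is thus at most $CLP\log m$ in absolute value. The error term is at most $L\cdot m\cdot24m^{-8}\cdot m^7=24L$.

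Since $P\ge1$, equation (4.9) now gives $V\le CLP\log m$, which is (4.1). ∎

## 5 The union and its average distance

We turn Proposition 4.1 into a metric space with exactly $n$ points. As in [10], we obtain uniform weights by repeating points, here with small displacements.

*Proof of Theorem 1.1.* There is an absolute $C_1$ with $|\Gamma|\le\exp(C_1m\log m)$ for all $K\le m$. Choose the largest $m$ such that $m^3\exp(C_1m\log m)\le n$. Then $m$ is comparable to $\log n/\log\log n$.

Let $K=\lceil768/\varepsilon\rceil$. If $K>m$, the factor in (1.1) exceeds one, and any $n$ points of $\ell_p$ will do. Assume that $K\le m$, and set $\delta=256/K\le\varepsilon/3$. Since $\zeta$ is $1$-Lipschitz, (2.1) implies
$$\big\|(h_2(x)-h_2(y))-(h_1(x)-h_1(y))\big\|\le8|x-y|\le\delta\,\|h_1(x)-h_1(y)\|.\tag{5.1}$$

**The points.** Start with two copies of $\Gamma$. For every $x\in Z$, identify $h_1(x)$ in the first with $h_2(x)$ in the second. This produces at most $2n/m^3$ points. Add distinct points of $\mathbb R^N$ to the first copy until the total is $n$. Distribute them as evenly as possible among clusters of radius at most one around the points $h_1(x)$, $x\in Z_0$. Each cluster then has between $n/(2|Z_0|)$ and $2n/|Z_0|$ points. Call the enlarged first copy $A$ and the second copy $B$.

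**The metric.** Give $A$ the distance $d_A(v,v')=\|v-v'\|$, and give $B$ the distance $d_B(v,v')=\|v-v'\|/(1-\delta)$. On $A\cap B$, equation (5.1) gives
$$d_A\le d_B\le(1+\varepsilon)d_A.$$
Let $d$ be the shortest-path metric generated by $d_A$ and $d_B$. In a path with endpoints in $A$, every excursion into $B$ can be replaced by a step in $A$ without increasing the length. Hence $d=d_A$ on $A$. The opposite replacement gives $d_B/(1+\varepsilon)\le d\le d_B$ on $B$. The diameter of $X=A\cup B$ is at most $CmKL$.

**The averages.** Let $\rho\le d$ have negative type. The restrictions of $\rho/2$ to the two grids satisfy Proposition 4.1. Pairs with an endpoint outside the clusters form a fraction at most $4/m^3$ of all pairs. For the other pairs, moving both endpoints to their cluster centers changes $\rho$ and $d$ by at most two. Equations (4.1) and (4.2) therefore give
$$\frac1{n^2}\sum_{x,y}\rho(x,y)\le CK^2L\,m^{1-1/p}\log m,\qquad\frac1{n^2}\sum_{x,y}d(x,y)\ge cKL\sqrt m.$$
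The ratio is at most $C\varepsilon^{-1}m^{1/2-1/p}\log m$. This proves (1.1). ∎

*Proof of Corollary 1.3.* The first inequality is Theorem 1.1 with $p=\varepsilon=1$. If a space has $\ell_1$ distortion at most $2$, its square-root metric has Euclidean distortion at most $\sqrt2$. The bound (1.2) is then less than $20$, so $U(n)\le S(n)$.

Chang, Naor, and Ren [4] proved that an $n$-point metric space admitting a quasisymmetric embedding into Hilbert space has Euclidean distortion $O(\sqrt{\log n})$, with a constant depending only on the modulus. An embedding of $\sqrt d$ with distortion $20$ is quasisymmetric for $d$, with modulus $20\sqrt t$. Euclidean metrics have negative type, so $S(n)\le C\sqrt{\log n}$. ∎

**Remark 5.1 (Extension).** Take $p=1$ and $K=\lceil768/\varepsilon\rceil\le m$. The map $h_1(x)\mapsto h_2(x)$, $x\in Z$, has distortion at most $1+\varepsilon$ between subsets of $\ell_1^N$. Suppose it extends to $\Gamma$ with Lipschitz constant at most $D$, where $D\ge1$, with values in any negative-type space containing its image isometrically. Apply Proposition 4.1 to the pulled-back semimetric and to the norm metric, both divided by $D$. Together with (4.2) and (5.1), this gives $D\ge c\varepsilon\sqrt N/\log N$.

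## 6 Exactly isometric pieces

Proposition 4.1 uses negative type on each grid separately. It has no analogue for an isometric gluing, because the two norm metrics would satisfy its hypotheses. We now compare two charts through their Fourier spectra. Throughout this section, the notation is that of Lemma 2.1(2).

### 6.1 Two charts on a torus

Give $\mathbb T^N$ the metric $d_0(y,y')=N^{-1}\sum_k|y_k-y_k'|_{\mathbb T}$. A random half-circle separates $t$ and $t'$ with probability $2|t-t'|_{\mathbb T}$. Hence every finite subset of $(\mathbb T^N,d_0)$ is isometric to a subset of $\ell_1$.

Let $Z=(q^{-1}\mathbb Z/\mathbb Z)^m$, and let $J_s:\mathbb T^m\to\mathbb T^N$ have rows $g_l$, $l\in I_s$. Scale the triangulation of Section 3 by $1/q$. Call $x$ *regular* for chart $s$ if none of the numbers
$$q\langle g_l,x\rangle,\qquad q\langle g_k-g_l,x\rangle\qquad(k,l\in I_s,\ k\ne l)$$
is an integer. The rows are distinct by (2.2), so almost every $x$ is regular. For such $x$, the point $J_sx$ lies in the interior of a simplex. Let $V_s$ consist of $J_sZ$ and the vertices of all these simplices.

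At most $H=N^2(4qm+1)$ of the excluded hyperplanes meet $[0,1]^m$. They form at most $(H+1)^m$ regions, and the simplex is constant on each region. Thus
$$|V_s|\le q^m+(N+1)(H+1)^m\le\exp(Cm\log m).\tag{6.1}$$

Let $X=V_1\sqcup V_2$. Put $d=d_0$ on each piece, and
$$d(a,b)=r+\min_{x\in Z}\big(d_0(a,J_1x)+d_0(J_2x,b)\big)\qquad(a\in V_1,\ b\in V_2).$$
Up to exchanging the pieces, the only triangle inequality needing an argument is $d(a,a')\le d(a,b)+d(a',b)$. Let $x,x'$ attain the two minima. By (2.3),
$$d_0(J_1x,J_1x')\le r+d_0(J_2x,b)+d_0(b,J_2x'),$$
and the inequality follows. So $X$ is a metric space whose two pieces are isometric to subsets of $\ell_1$.

Fix a negative-type $\rho\le d$, realized by a map $F$ that vanishes at some point. Then $|F|^2\le\operatorname{diam}X\le2$. Extend $F|_{V_s}$ by zero to the rest of the grid and interpolate. Composing with $J_s$ gives a Lipschitz map $f_s$ on $\mathbb T^m$. At regular points, only values on $V_s$ are used.

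Let $[x]\in Z$ be obtained by rounding down the coordinates of $x$. The vertices used for $f_s(x)$ lie within distance $(m+1)/q$ of $J_s[x]$. Therefore, almost everywhere,
$$|f_s(x)-F(J_s[x])|^2\le\frac{m+1}q,\qquad|f_1(x)-f_2(x)|^2\le r+\frac{2(m+1)}q\le2r.\tag{6.2}$$

### 6.2 The spectrum of one chart

Set
$$M=(\kappa\Lambda\log m)^{-1/2},\qquad\beta=\frac1{\Lambda M^2},\qquad\chi(\tau)=\frac{M^2\tau^2}{1+M^2\tau^2}.$$
Then $M$ is comparable to $m^{1/8}/(\log m)^{3/4}$, and $r\le1/M$. Also $\chi(\tau)\le\min\{1,M|\tau|,M^2\tau^2\}$.

For $\eta\in\mathbb R^m$ and $l\in I$, abbreviate $\langle u_l,\eta\rangle$ to $\eta_l$. Define
$$E_s(\eta)=\sum_{l\in I_s}\eta_l^2\chi(\eta_l),\qquad w(\eta)=\exp\Big(-|\eta|^2-\beta\sum_{l\in I}\chi(\eta_l)\Big).$$
The quantity $E_s$ measures the energy in the large projections onto the directions of chart $s$. By (2.2),
$$e^{-2|\eta|^2}\le w(\eta)\le e^{-|\eta|^2}.\tag{6.3}$$
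Fourier coefficients are indexed by $\xi\in2\pi\mathbb Z^m$ and take values in the complexified Hilbert space.

**Proposition 6.1.** *For $s\in\{1,2\}$ and $t>0$, with $\eta=t\xi/\sqrt m$,*
$$\Big|\sum_\xi\big(|\eta|^2-E_s(\eta)\big)\,w(\eta)\,|\widehat f_s(\xi)|^2\Big|\le\frac{Ct}M.$$

*Proof.* A grid edge has length $1/(Nq)$. Lemmas 3.1 and 3.2 give, for almost all $x,x'$,
$$\partial_jf_s(x)=\frac1N\sum_{k\in I_s}(g_k)_j\,a_k(x),\qquad|a_k(x)|^2\le Nq,\qquad|\langle a_k(x),f_s(x')\rangle|\le1.$$
Put $\nu_k(\xi)=\langle\widehat a_k(\xi),\widehat f_s(\xi)\rangle$, with the inner product linear in its first argument. Taking Fourier coefficients, and using Parseval for the second assertion, gives
$$\mathrm i\,\eta\,|\widehat f_s(\xi)|^2=\frac tN\sum_{k\in I_s}u_k\,\nu_k(\xi),\qquad\sum_\xi|\nu_k(\xi)|\le\sqrt{2Nq}\le m^2.\tag{6.4}$$
Moreover, $\sum_\xi\nu_k(\xi)e^{\mathrm i\langle\xi,y\rangle}=\int\langle a_k(x+y),f_s(x)\rangle\,dx$ has modulus at most one for every $y$. So if $W$ is the Fourier transform of a complex measure $\lambda$ on $\mathbb R^m$, with total variation $\|\lambda\|$, then
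$$\Big|\sum_\xi W(\eta)\,\nu_k(\xi)\Big|\le\|\lambda\|.\tag{6.5}$$

**The test field.** Pair the identity in (6.4) with the vector
$$w(\eta)\Big(\eta-\sum_{l\in I_s}\eta_l\chi(\eta_l)u_l\Big)$$
and sum over $\xi$. The left side is $\mathrm i$ times the sum in the proposition. On the right, the pairing of this vector with $u_k$ is
$$w(\eta)\Big(\frac{\eta_k}{1+M^2\eta_k^2}-S_k(\eta)\Big),\qquad S_k(\eta)=\sum_{l\in I_s\setminus\{k\}}\langle u_k,u_l\rangle\,\eta_l\chi(\eta_l).$$
It suffices to bound the sum of each of these two terms against $\nu_k$ by $C/M$.

**The diagonal term.** Let $Y$ have density $e^{-|y|}/2$. Direct integration gives
$$\mathbb Ee^{\mathrm iM\tau Y}=1-\chi(\tau),\qquad\mathbb E\big[\operatorname{sgn}(Y)e^{\mathrm iM\tau Y}\big]=\frac{\mathrm iM\tau}{1+M^2\tau^2}.\tag{6.6}$$
For real $b$, it follows that
$$e^{-\beta\chi(\tau)+\mathrm ib\tau\chi(\tau)}=\exp\Big(\mathrm ib\tau+\mathbb E\Big[\Big(\beta-\frac bM\operatorname{sgn}Y\Big)\big(e^{\mathrm iM\tau Y}-1\big)\Big]\Big).\tag{6.7}$$
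When $|b|\le\beta M$, this is the characteristic function of a translated compound Poisson variable. In particular, $w$ is a product of characteristic functions on $\mathbb R^m$. By (6.6), the function $w(\eta)\eta_k/(1+M^2\eta_k^2)$ is the transform of a measure of total variation at most $1/M$. Equation (6.5) gives the required bound.

**The off-diagonal term.** Set $z_0=\beta M/\kappa=1/(\kappa\Lambda M)$, and define
$$\Phi(z)=\sum_\xi e^{\mathrm izz_0S_k(\eta)}\,w(\eta)\,\nu_k(\xi).$$
By (2.2),
$$z_0|S_k(\eta)|\le z_0\kappa M\sum_l\eta_l^2\le|\eta|^2.$$
Equations (6.3) and (6.4) show that the series converges uniformly on the unit disc, with $|\Phi|\le m^2$.

For real $|z|<1$, the function $e^{\mathrm izz_0S_k}w$ is a Gaussian characteristic function multiplied by factors (6.7), each with $|b|\le z_0\kappa=\beta M$. Hence $|\Phi(z)|\le1$ by (6.5). Lemma 3.3 gives
$$\Big|\sum_\xi S_k(\eta)w(\eta)\nu_k(\xi)\Big|=\frac{|\Phi'(0)|}{z_0}\le C\kappa\Lambda M\log m=\frac CM.\qquad∎$$

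### 6.3 Combining the two spectra

*Proof of Theorem 1.2.* We first show that the two charts cannot both account for the energy of a frequency. Let $k=\lfloor1/(4\kappa)\rfloor$. By (2.2), the Gram matrix of any $k$ of the vectors $u_l$ has norm at most $5/4$. The $k$ largest numbers $\eta_l^2$ therefore have sum at most $\frac54|\eta|^2$, and each remaining one is at most $10\kappa|\eta|^2$. Using $\chi\le1$ for the former and $\chi(\tau)\le M^2\tau^2$ for the latter gives
$$E_1(\eta)+E_2(\eta)\le\frac54|\eta|^2+10\kappa\Lambda M^2|\eta|^4=\frac54|\eta|^2+\frac{10}{\log m}|\eta|^4.\tag{6.8}$$

With $\eta=t\xi/\sqrt m$, define
$$\Omega(\xi)=\int_0^1|\eta|^2w(\eta)\,\frac{dt}t,\qquad\Omega_s(\xi)=\int_0^1E_s(\eta)w(\eta)\,\frac{dt}t.$$
Equation (6.3) gives
$$\tfrac14\big(1-e^{-2|\xi|^2/m}\big)\le\Omega(\xi)\le\tfrac12,\qquad\int_0^1|\eta|^4w(\eta)\,\frac{dt}t\le C\,\Omega(\xi).\tag{6.9}$$
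By (6.8), we have $\Omega_1+\Omega_2\le\frac32\Omega\le1$ for large $m$.

For a nonnegative weight $\omega$, write $\|f\|_\omega^2=\sum_\xi\omega(\xi)|\widehat f(\xi)|^2$. Integrating Proposition 6.1 against $dt/t$ yields
$$\|f_s\|_\Omega^2\le\|f_s\|_{\Omega_s}^2+C/M.$$
By (6.2), the norm of $f_1-f_2$ for each of the three weights is at most $\sqrt{2r}\le\sqrt{2/M}$. Consequently,
$$\|f_1\|_\Omega\le\|f_1\|_{\Omega_s}+C/\sqrt M\qquad(s=1,2).$$
For at least one $s$, however, $\|f_1\|_{\Omega_s}^2\le\frac34\|f_1\|_\Omega^2$. We conclude that $\|f_1\|_\Omega^2\le C/M$.

Let $x$ be uniform on $\mathbb T^m$. Let $y$ be an independent centered Gaussian vector with independent coordinates of variance $1/m$. By (6.9),
$$\mathbb E|f_1(x+y)-f_1(x)|^2=2\sum_\xi\big(1-e^{-|\xi|^2/(2m)}\big)|\widehat f_1(\xi)|^2\le8\|f_1\|_\Omega^2.$$
Together with (6.2), this gives $\mathbb E\,\rho(J_1[x+y],J_1[x])\le C/M$. Every $\langle g_l,y\rangle$ is a standard Gaussian variable, so
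$$\mathbb E\,d(J_1[x+y],J_1[x])\ge\mathbb ED_1(y)-2m/q\ge c.$$
Since $\rho$ was arbitrary,
$$c_{\rm neg}(X)\ge cM\ge c\,\frac{m^{1/8}}{(\log m)^{3/4}}.$$
By (6.1), we can take $m$ comparable to $\log n/\log\log n$ while keeping $|X|\le n$. The theorem follows. ∎

## A Sign vectors: the probabilistic proof

*Proof of Lemma 2.1.* Choose all signs independently and uniformly. Each event below has probability tending to one.

For an $N'\times m$ sign matrix $J$ with $N'\ge m$, and fixed unit vectors $x,y$, Hoeffding's inequality gives $\Pr\{\langle Jx,y\rangle>4\sqrt{N'}\}\le e^{-8N'}$. The operator norm is at most twice the maximum over $1/4$-nets of the two spheres. These nets can be chosen with at most $9^m$ and $9^{N'}$ points. Hence $\|J\|_{\rm op}\le8\sqrt{N'}$. Taking $N'=N$ gives the last inequality in (2.1), and taking $N'=2N$ gives the last inequality in (2.2).

For a sign vector $g$ and a fixed unit vector $x$, we have $\mathbb E\langle g,x\rangle^2=1$ and $\mathbb E\langle g,x\rangle^4\le3$. The Paley–Zygmund inequality gives $\Pr\{|\langle g,x\rangle|\ge1/2\}\ge3/16$. Except with probability $e^{-N/128}$, at least $N/8$ rows have this property, and then $N^{-1}\sum_i|(Jx)_i|\ge1/16$. For $N=1000m$, this holds simultaneously on a $1/256$-net with at most $513^m$ points. The operator norm bound extends it to the sphere with a loss of $1/32$. This proves (2.1).

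For the second family, Hoeffding's inequality gives $\Pr\{|\langle u_k,u_l\rangle|>\kappa\}\le2m^{-8}$, and there are at most $4N^2$ pairs. Finally, for fixed $x$, the difference $D_1(x)-D_2(x)$ is an average of $N$ independent centered variables in $[-1/2,1/2]$. Its absolute value exceeds $r$ with probability at most $2e^{-2Nr^2}=2m^{-8m}$. A union bound over the $q^m=m^{2m}$ grid points proves (2.3). ∎
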